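# A Short Proof of the Optimal Shortlist Theorem for First-Order Efforts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Li, Li, Qi and Yu (2025) determined the shortlist size and prizes that maximize total effort in a rank-order contest with linear costs, computing efforts from the contestants' first-order condition. We give a short proof of their theorem for every ability distribution with finite mean and a continuous positive density. The proof also identifies the root of their equation to which the optimal admission ratio converges. We further show that first-order efforts cannot be replaced by symmetric monotone equilibrium efforts, because with many contestants the optimal contest has no such equilibrium.

## 1 Introduction

Funding agencies invite only some applicants to write full proposals, and music competitions hear only some candidates on stage. An organizer who screens in this way faces a basic question: how many candidates should be admitted, and how should the prize money be divided among them?

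Liu, Li, Li, Qi and Yu [1] study this question for rank-order contests. Their central theorem says that total effort is maximized by admitting an asymptotically constant fraction of the candidates and paying equal prizes to all but the last finisher. Its proof relies on a chain of approximations of beta integrals. We replace that chain with one exact identity.

### 1.1 Main Results

**Model.** The private abilities of $n$ contestants are drawn independently from $F$. Throughout, $F$ has finite mean and a continuous positive density on an interval of positive numbers. The designer admits the $m$ ablest contestants and awards prizes $V_1\ge\dots\ge V_m\ge0$, of total value at most $B>0$, in order of effort. Write $v(q)=F^{-1}(1-q)$.

#### 1.1.1 Equilibrium Effort

Every objective in [1] is computed from an explicit function $b^*$, given in (4) below, which we call the *first-order effort*. That paper asserts that $b^*$ is always an equilibrium. **This assertion is false** (Section 3), and so is the total effort theorem if read literally as a statement about equilibrium play (Section 5). We prove in full the optimization theorem for $b^*$, which is the statement that the proof in [1] addresses.

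#### 1.1.2 Optimal Contest Design

**Theorem 1 (Optimal Contest for Total Effort; [1, Theorem 3]).** *Let costs be linear and efforts be given by $b^*$. For each $n\ge2$, choose any contest that maximizes expected total effort, and let $m^*(n)$ be its shortlist size. Then:*

1. *The contest has exactly $m^*(n)-1$ non-zero prizes.*
2. *Each of them equals $B/(m^*(n)-1)$.*
3. *As $n\to\infty$, the ratio $m^*(n)/n$ converges to a solution $k^*\in(0,1)$ of*
$$\psi(k):=\int_k^1 v(q)\Big(\frac1q-\frac{2k-k^2}{q^2}\Big)\,dq=0.$$

*Specifically, $k^*$ is the smallest maximizer of*
$$\phi(k):=\frac{k}{1-k}\int_k^1 v(q)\,\frac{q-k}{q^2}\,dq .$$

For first-order efforts, we also recover the optimal contest for maximum individual effort (Theorem 2) and the sharp upper bound of about $31.62\%$ on $k^*$ (Corollary 1).

#### 1.1.3 Comparison with the Original Proof

The difficulty lies in part 3. The proof in [1] derives a beta representation of total effort and three auxiliary limit lemmas, one of them by discretization. It then estimates the integral on three regions, aiming at a rate that is uniform in $m/n$.

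We instead take one logarithmic derivative, equation (8). It splits the relevant integrand exactly into the integrand of $\phi$ and a non-negative remainder, whose mass is read off from endpoint values. No uniform rate is needed.

The argument also gives more. It allows unbounded abilities, and it proves convergence when $\phi$ has several maximizers. That case does occur (Example 2) and is not treated in [1]. Theorem 1 needs only Section 2, equation (5) and the first three proofs of Appendix B.

### 1.2 Related Literature

Moldovanu and Sela [2] study prize design with private abilities, and Sun, Sun, Yan and Jin [3] study admission of the ablest contestants. Krishna and Morgan [4] give a sufficient condition for a monotone equilibrium in all-pay auctions with affiliated types. For a shortlist and a single prize, Sun, Sun, Yan and Wu [5] show that such an equilibrium exists exactly when an "inflated type" is increasing, and that two entrants are optimal subject to existence. We recall the same criterion for contests in a revised version of [3]. Proposition 1 is this criterion, and we claim no novelty for it. The authors of [1] later remark that shortlist models often lack an existence guarantee, and they obtain one by disclosing the cut-off ability [6].

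We know of no proof of Theorem 1 other than that in [1]. Our arguments for parts 1 and 2, for Theorem 2 and for Corollary 1 condense theirs, and the use of prize gaps and the function $\phi$ are also taken from there. Identity (8) is a binomial analogue of the classical Riccati equations for Mills' ratio and Erlang's loss function [7]. Sharp bounds on the same binomial ratio appear in [8]. Our contribution is to use the identity to expand total effort and select the limit.

## 2 Model and Preliminaries

A contest consists of a size $2\le m\le n$ and prizes as above. A contestant of ability $x$ who exerts effort $e$ pays $g(e)/x$, where $g$ is an increasing bijection of $[0,\infty)$. Ties are broken uniformly at random, and eliminated contestants exert no effort. For linear costs we rescale so that $g(e)=e$.

We identify a contestant with her quantile $q=1-F(x)$, which is uniform on $(0,1)$. Her ability $v(q)$ is positive, integrable, continuously differentiable and strictly decreasing. Following [1], a *symmetric Bayesian Nash equilibrium* (sBNE) is a common effort function, non-increasing in $q$, that is a best response for every admitted type.

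Let $T_1<\dots<T_{n-1}$ be the quantiles of her rivals, and put $T_n=1$. Her probabilities of ranking exactly $j$th, and among the top $j$, in ability are
$$p_j(q)=\binom{n-1}{j-1}q^{j-1}(1-q)^{n-j},\qquad A_j(q)=\sum_{i\le j}p_i(q)=\Pr(T_j>q).$$
For $j<n$, the order statistic $T_j$ has law $\mathrm{Beta}(j,n-j)$, with mean $j/n$, variance at most $1/n$, and density
$$-A_j'(q)=\frac{j\,p_{j+1}(q)}{q}=\frac{(n-j)\,p_j(q)}{1-q}.\tag{1}$$

We use two quantities with values in $[0,1]$:
$$r_m(q)=\frac{p_m(q)}{A_m(q)},\qquad \bar A_m(q)=\frac1q\int_0^qA_m(t)\,dt=\frac{\mathbb E\min(T_m,q)}{q}.\tag{2}$$
Each $p_j/p_m$ is a positive multiple of $((1-q)/q)^{m-j}$. Summing over $j\le m$ shows that
$$r_m(q)\text{ increases to }1\text{ as }q\uparrow1.\tag{3}$$

**Definition 1 (First-Order Effort).** With $Z_l=l(V_l-V_{l+1})$, define $b^*$ by
$$g(b^*(q))=\sum_{l<m}Z_l\int_q^1\frac{v(t)}{t}\,\frac{p_{l+1}(t)}{A_m(t)}\,dt.\tag{4}$$

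This is the formula of [1, Theorem 7], written in quantiles. Expected total effort is $\mathrm{TE}=n\int_0^1A_m(q)\,b^*(q)\,dq$.

## 3 Contestant Equilibrium

This section derives (4) and determines when it is an equilibrium. Section 4 does not depend on it.

### 3.1 Posterior Beliefs

Admission tells a contestant that $T_m>q$. Conditioning on this event directly avoids computing any posterior density. Put $W=\sum_{l<m}(V_l-V_{l+1})A_l$.

**Lemma 1 (Expected Prize).** *If her rivals use a strictly decreasing effort function $b$, an admitted type $q$ who exerts $b(t)$ expects the prize*
$$V_m+\frac{W(t)-\delta(q,t)}{A_m(q)},$$
*where $0\le\delta(q,t)\le Bn^2(q-t)^2$, and $\delta(q,t)=0$ for $t\ge q$.*

### 3.2 Equilibrium Efforts

If all $m$ prizes are equal, then $b^*=0$ is the only sBNE. The remaining case is as follows.

**Proposition 1 (Existence Criterion).** *Let $V_1>V_m$. The only possible sBNE is $b^*$. It is an sBNE if and only if $v/A_m$ is non-increasing.*

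**Example 1 (Uniform Abilities).** Let $v(q)=1-q$, $m\le n-2$ and $V_1>V_m$. As $q\to1$, we have $A_m(q)=O((1-q)^2)$, so $v/A_m\to\infty$. Hence no sBNE exists, contrary to [1, Theorems 1 and 7].

## 4 Optimal Contest Design

Efforts in this section are given by $b^*$.

### 4.1 General Guideline

The right side of (4) is linear in the weights $Z_l$, which satisfy
$$Z_l\ge0,\qquad \sum_{l<m}Z_l=\sum_{l\le m}V_l-mV_m\le B.\tag{5}$$
It therefore suffices to find the weight with the largest coefficient. By (5), $Z_{m-1}=B$ holds exactly when $V_1=\dots=V_{m-1}=B/(m-1)$ and $V_m=0$. As in [1], we call this the *complete simple contest* of size $m$.

### 4.2 Maximum Individual Effort

**Theorem 2 (Optimal Contest for Maximum Effort; [1, Theorem 2]).** *For every cost function $g$ and every $q$, the contest with $m=2$ and $V_1=B$ maximizes $b^*(q)$. It therefore maximizes the highest first-order effort, both ex post and in expectation.*

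### 4.3 Total Effort

Let $g(e)=e$, and define
$$S_n(m)=n\int_0^1v(q)\,r_m(q)\,\bar A_m(q)\,dq.$$

**Proposition 2 (Optimal Prizes).** *The complete simple contest of size $m$ has total effort $B\,S_n(m)$. The optimal contests are exactly the complete simple contests whose size maximizes $S_n$.*

It remains to locate the best size. The following expansion is the main step.

**Lemma 2 (Two-Term Expansion).** *Suppose that $n\to\infty$ and $m/n\to\kappa$ along a sequence. If $\kappa\in\{0,1\}$, then $S_n(m)=o(n)$. Otherwise,*
$$S_n(m)=n\,\phi(m/n)+\big(\tfrac12v(\kappa)+o(1)\big)\ln n .$$

The first term drives the optimal ratio towards a maximizer of $\phi$. Since $v$ is strictly decreasing, the second term selects the smallest one. This yields Theorem 1, and with it a bound that does not depend on $F$.

**Corollary 1 (Sharp Upper Bound; cf. [1, Theorem 4]).** *Let $\bar k\approx0.3162$ be the root in $(0,1)$ of $\ln k=(2-k)(k-1)$. Then $k^*<\bar k$ for every $F$ in our class, and $\sup_Fk^*=\bar k$.*

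Thus the bound is approached but, contrary to the wording in [1], not attained.

**Example 2 (Several Maximizers).** Choose $a>0$ below the smallest maximizer of $\phi$ for uniform abilities, and let $v(q)=1-q+\lambda(a-q)_+^2$ with $\lambda\ge0$. On $[a,1)$, the function $\phi$ does not depend on $\lambda$. Its maximum on $(0,a]$ is continuous in $\lambda$, starts below its maximum on $[a,1)$, and tends to infinity. For some $\lambda$ the two maxima agree. Then $\phi$ has at least two maximizers, so the equation $\psi=0$ alone does not determine the limit.

## 5 First-Order Effort vs. Equilibrium Effort

The optimal value of TE grows linearly in $n$. Contestants who are free to exert no effort will never supply that much for a fixed budget.

**Proposition 3 (Budget Bound).** *Let $g(e)=e$. In any Bayesian Nash equilibrium of any contest, expected total effort is at most $B\,\mathbb E\max_ix_i=o(n)$. If $m/n\to\kappa\in(0,1)$, then the complete simple contest of size $m$ has no sBNE for all large $n$.*

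In particular, for large $n$ the contest in Theorem 1 has no sBNE. The $\Theta(n)$ gain over contests without a shortlist in [1, Theorem 6] is likewise not attained in equilibrium.

## 6 Conclusion and Future Works

For first-order efforts and linear costs, a weighted-average comparison determines the optimal prizes, and one differential identity determines the limiting admission ratio. For large $n$, the resulting contest has no symmetric monotone equilibrium. We leave open the design problem in which contestants may play mixed or non-monotone equilibria.

## A Missing Proofs in Section 3

### Proof of Lemma 1

Her admitted rivals have quantiles $T_1,\dots,T_{m-1}$, so her prize is almost surely $V_m+\sum_{l<m}(V_l-V_{l+1})\mathbf 1[T_l>t]$. Conditioning on $T_m>q$ gives the stated formula, with
$$\delta(q,t)=\sum_{l<m}(V_l-V_{l+1})\Pr(t<T_l<T_m\le q).$$
Each of these events is empty for $t\ge q$, and otherwise requires two rivals in $(t,q]$. A union bound over pairs of rivals finishes the proof. ∎

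### Proof of Proposition 1

Let $b$ be an sBNE. If $b$ were constant on an interval, a type inside it would tie with all admitted rivals with positive probability. An arbitrarily small increase in effort would raise her expected prize on that event from $\frac1m\sum_lV_l$ to $V_1$, and would lower it nowhere. Hence $b$ is strictly decreasing.

Put $c=g\circ b$ and $\theta=v/A_m$. By Lemma 1, type $q$ obtains utility $V_m+U(q,t)/v(q)$ from exerting $b(t)$, where
$$U(q,t)=\theta(q)\big(W(t)-\delta(q,t)\big)-c(t).$$
The inequalities $U(q,q)\ge U(q,t)$ and $U(t,t)\ge U(t,q)$ give
$$\theta(q)\big(W(t)-W(q)-\delta(q,t)\big)\le c(t)-c(q)\le\theta(t)\big(W(t)-W(q)+\delta(t,q)\big).$$
Dividing by $t-q$ and letting $t\to q$ shows that $c'=\theta W'$. Zero effort earns at least $V_m$, so by (3),
$$0\le c(q)\le\theta(q)W(q)\le Bv(q)(1-r_m(q))\to0\qquad(q\to1).$$
Thus $c(q)=\int_q^1\theta\,|W'|$, which by (1) is (4).

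Now let $b=b^*$. Since $\delta\ge0$,
$$U(q,t)-U(q,q)\le\int_q^t\big(\theta(s)-\theta(q)\big)|W'(s)|\,ds,$$
with equality for $t\ge q$. Also $|W'|>0$ on $(0,1)$. If $\theta'(q)>0$ at some $q$, then a slightly larger $t$ is a profitable deviation. If $\theta$ is non-increasing, the integral is non-positive for $t$ on either side of $q$. Efforts outside the range of $b^*$ do no better than the limits $t\to0$ and $t\to1$, so $b^*$ is then an sBNE. ∎

## B Missing Proofs in Section 4

### Proof of Proposition 2

Inserting (4) and exchanging the order of integration gives
$$\mathrm{TE}=\sum_{l<m}Z_l\cdot n\int_0^1v(q)\,p_{l+1}(q)\,\frac{\bar A_m(q)}{A_m(q)}\,dq .$$
For $t<q$, the ratios $p_j(t)/p_j(q)$ form a geometric sequence in $j$ with common ratio $\frac{t(1-q)}{q(1-t)}<1$. The average of its first $m$ terms, with weights $p_j(q)$, is $A_m(t)/A_m(q)$, which therefore strictly decreases in $m$. Averaging over $t\in(0,q)$ shows that $\bar A_m(q)/A_m(q)$ does too.

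Hence the coefficient of $Z_l$ is at most $S_n(l+1)$, with equality exactly when $m=l+1$. By (5), $\mathrm{TE}\le B\max_{2\le j\le n}S_n(j)$. Equality holds exactly when $Z_{m-1}=B$ and $m$ maximizes $S_n$. ∎

### Proof of Lemma 2

Write $k=m/n$. If $\kappa=0$, then $\bar A_m(q)\le k/q\to0$ for each $q$. If $\kappa=1$, then $r_m(q)\le1-A_{m-1}(q)=\Pr(T_{m-1}\le q)\to0$. In both cases $S_n(m)/n\to0$ by dominated convergence.

Now let $0<\kappa<1$. Implied constants may depend on $F$ and $\kappa$. The central limit theorem and Stirling's formula give
$$A_m(k)=\Pr\big(\mathrm{Bin}(n-1,k)\le m-1\big)\to\tfrac12,\qquad p_m(k)=\tbinom nmk^m(1-k)^{n-m}=\Theta(n^{-1/2}).\tag{6}$$

*Step 1: Two bounded terms.* The function $np_m$ is the density of the quantile of the $m$th ablest of the $n$ contestants, whose ability is at most $\frac1m\sum_ix_i$. So the range $q<k$ contributes to $S_n(m)$ at most
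$$\frac1{A_m(k)}\int_0^1v\cdot np_m\,dq\le\frac{\mathbb E x_1}{k\,A_m(k)}=O(1).$$
By (2), $q\bar A_m(q)=k-\mathbb E(T_m-q)_+$. Replacing $\bar A_m(q)$ by $k/q$ on $[k,1)$ therefore changes $S_n(m)$ by at most
$$\frac{n\,v(k)}{k}\int_k^1\mathbb E(T_m-q)_+\,dq\le\frac{n\,v(k)}{2k}\operatorname{Var}T_m=O(1).$$
With $y(q)=q\,r_m(q)$, we obtain
$$S_n(m)=nk\int_k^1\frac{v(q)}{q^2}\,y(q)\,dq+O(1).\tag{7}$$

*Step 2: The identity.* The function $y$ is a constant multiple of $q^m(1-q)^{n-m}/A_m(q)$. By (1),
$$(\ln y)'=\frac mq-\frac{n-m}{1-q}+\frac{(n-m)\,y}{q(1-q)},$$
which rearranges to
$$y=\frac{q-k}{1-k}+\frac{q(1-q)}{n(1-k)}\,(\ln y)'.\tag{8}$$
Substituting into (7) gives
$$S_n(m)=n\phi(k)+\int_k^1w\,(\ln y)'\,dq+O(1),\qquad w(q)=v(q)\,\frac{k(1-q)}{q(1-k)}.$$

*Step 3: The remainder.* By (3), $y$ increases to $1$. So $(\ln y)'\ge0$, and by (6) its integral over $[k,1)$ is
$$M:=-\ln y(k)=\tfrac12\ln n+O(1).$$
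Put $\varepsilon=1/\ln n$. By (8), $y(k+\varepsilon)\ge\varepsilon$, so the integral of $(\ln y)'$ over $[k+\varepsilon,1)$ is at most $\ln\ln n$. Since $w$ is positive and decreasing,
$$w(k+\varepsilon)\,(M-\ln\ln n)\le\int_k^1w\,(\ln y)'\,dq\le w(k)\,M .$$
Both $w(k)$ and $w(k+\varepsilon)$ tend to $v(\kappa)$, which proves the expansion. ∎

### Proof of Theorem 1

Proposition 2 gives parts 1 and 2, and shows that $m^*$ maximizes $S_n$.

For part 3, write
$$\phi(k)=\int_0^1v(q)\cdot\frac kq\cdot\frac{(q-k)_+}{q(1-k)}\,dq.\tag{9}$$
The factor multiplying $v$ lies in $[0,1]$ and tends to $0$ as $k\to0$ or $k\to1$. Thus $\phi$ is continuous and positive on $(0,1)$ and tends to $0$ at both ends, so it has a smallest maximizer $k^*\in(0,1)$. Differentiating its definition gives $\phi'(k)=\psi(k)/(1-k)^2$. Hence $\psi(k^*)=0$.

Since $\phi(\lfloor k^*n\rfloor/n)=\phi(k^*)+O(1/n)$, Lemma 2 gives
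$$S_n(m^*)\ge S_n(\lfloor k^*n\rfloor)=n\phi(k^*)+\big(\tfrac12v(k^*)+o(1)\big)\ln n .$$
Let $m^*/n\to\kappa$ along a subsequence. This lower bound excludes $\kappa\in\{0,1\}$, so a second use of Lemma 2 yields
$$0\le n\big(\phi(k^*)-\phi(m^*/n)\big)\le\tfrac12\big(v(\kappa)-v(k^*)+o(1)\big)\ln n .$$
Dividing by $n$ shows that $\kappa$ maximizes $\phi$, so $\kappa\ge k^*$. Dividing by $\ln n$ shows that $v(\kappa)\ge v(k^*)$, so $\kappa\le k^*$. Every limit point of $m^*/n$ therefore equals $k^*$. ∎

### Proof of Theorem 2

The ratio $p_{l+1}/p_l=\frac{n-l}{l}\cdot\frac{q}{1-q}$ decreases in $l$. So for $l<m$,
$$\frac{p_{l+1}}{A_m}\le\frac{p_{l+1}}{p_l+p_{l+1}}\le\frac{p_2}{A_2}.$$
By (5), the right side of (4) is largest when $m=2$ and $Z_1=B$. ∎

### Proof of Corollary 1

Put $q_0=2k-k^2\in(k,1)$ and
$$h(k)=\int_k^1\frac{q-q_0}{q^2}\,dq=(2-k)(k-1)-\ln k .$$
We have $h'(k)=(2k-1)(1-k)/k$, $h(0+)=\infty$ and $h(1)=0$. So $h$ has a single zero $\bar k$ in $(0,1)$, and is positive before it and negative after it.

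Since $(v(q)-v(q_0))(q-q_0)<0$ for $q\ne q_0$, we have $\psi(k)<v(q_0)h(k)$. At $k=k^*$ this gives $h(k^*)>0$, so $k^*<\bar k$.

For sharpness, take $F(x)=x^a$ on $(0,1)$ and let $a\to\infty$. Then $v\to1$ in $L^1$. By (9), $\phi$ converges uniformly to its counterpart for $v\equiv1$, which has derivative $h(k)/(1-k)^2$ and unique maximizer $\bar k$. Hence $k^*\to\bar k$. ∎

## C Missing Proofs in Section 5

### Proof of Proposition 3

Let $P_i$ be the prize of contestant $i$, taken to be zero if she is eliminated. Zero effort guarantees non-negative utility, so in equilibrium $\mathbb E[e_i\mid x_i]\le x_i\,\mathbb E[P_i\mid x_i]$. Therefore
$$\mathbb E\sum_ie_i\le\mathbb E\sum_ix_iP_i\le B\,\mathbb E\max_ix_i=Bn\int_0^1v(q)(1-q)^{n-1}\,dq=o(n),$$
by dominated convergence.

By Proposition 1, an sBNE of the complete simple contest would equal $b^*$. By Proposition 2 and Lemma 2, its total effort would be $(B\phi(\kappa)+o(1))\,n$. Since $\phi(\kappa)>0$, this exceeds the bound for large $n$. ∎
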